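# Minimax Regret of Codes That Stay Inside a Convex Family, Using the Equilibrium Measure as a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study universal codes for convex families, that is, families $p_\theta$ that are affine in a parameter ranging over a convex body $\Theta\subset\mathbb R^K$. Mixture families are the main example. The data are arbitrary, and the boundary of $\Theta$ is included. A code is called proper if each of its predictions belongs to the family. For a fixed family and $n\to\infty$, we show that the minimax regret of proper codes is $\frac K2\log\frac n{2\pi}+\log\mathcal I+o(1)$ whenever $\mathcal I>0$, which holds for every identifiable family of densities. Here $\mathcal I$ is the integral of the largest Jeffreys density among the measures on the sample space that normalize the family. The constant $\mathcal I$ never exceeds that of the multinomial family, and equality forces $\Theta$ to be a simplex. For every $n$, the Bayes mixture whose prior is the pluripotential equilibrium measure of $\Theta$ has regret at most $\frac K2\log(1+n/K)+5K$. These results determine how much a code gains asymptotically by leaving a convex family. They also give the minimax regret of online exp-concave optimization on any convex body, up to $o(1)$.

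## I. Introduction

We consider coding a string $x^n$ nearly as well as the best member of a $K$-dimensional family $\{p_\theta:\theta\in\Theta\}$. The regret of a code is its length minus $-\log\max_\theta p_\theta(x^n)$, with natural logarithms throughout. Normalized maximum likelihood minimizes the worst-case regret [1]. Under regularity conditions [2], the minimum is

$$\frac K2\log\frac n{2\pi}+\log\int_\Theta|J(\theta)|^{1/2}d\theta+o(1),\tag{1}$$

where $J$ is the Fisher information and $|\cdot|$ is the determinant.

Outside exponential families, the empirical Fisher information $\hat J$ can differ from $J$, and the usual codes built from members of the family lose by this difference. Takeuchi and Barron [3] recover (1) by mixing over a fiber bundle of local exponential families, which tilts each $p_\theta$ out of the family along $\hat J-J$. Miyamoto, Barron and Takeuchi [4] carry this method over to two-part codes. Their main example is a mixture family with weights bounded away from zero. These constructions raise two questions. What is the best regret of a code that does not leave the family? How large can that regret be in a given dimension?

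We answer both questions for all convex families. For these families, a code that stays inside is the same thing as a portfolio strategy, and one case is classical. When $\Theta$ is a simplex and the outcomes are unrestricted, the Dirichlet$(\frac12)$ prior has regret $\frac K2\log n+O(1)$ [5]. The minimax value is then that of the multinomial family [6], [7]:

$$\frac K2\log\frac n{2\pi}+\log c_K+o(1),\qquad c_K=\frac{\pi^{(K+1)/2}}{\Gamma(\frac{K+1}2)}.\tag{2}$$

The proofs expand the likelihood over the vertices of the simplex. For a general convex body, the best bound known to us without assumptions on the outcomes is $K\log n+O(K)$, from the uniform prior [8], [9]. Laplace approximation gives the coefficient $K/2$ when the maximum likelihood estimate stays away from the boundary [10]. Near the boundary, however, $\hat J$ is unbounded and depends on the shape of $\Theta$.

We prove the following for every convex family.

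1. One prior, depending only on $\Theta$, has regret at most $\frac K2\log(1+n/K)+5K$ for all $n$ and all strings (Theorem 2).
2. The minimax regret of proper codes is (1) with $|J|^{1/2}$ replaced by a density $j$, obtained by maximizing the determinant of the empirical Fisher information (Theorem 3). This form of the result requires that $j$ is not identically zero.
3. We have $\int_\Theta j\le c_K$, with equality only if $\Theta$ is a simplex (Theorem 4).

Corollary 2 deduces the minimax regret of online exp-concave optimization. Theorem 5 proves (1) for every identifiable convex family of densities, and finds exactly when leaving the family improves the constant term. The expansion (1) for mixture families on a full simplex is treated in [3].

The proofs rest on a connection with pluripotential theory. The largest Fisher metric that a convex family can induce on $\Theta$ is bounded by the normal derivative of the extremal plurisubharmonic function of $\Theta$. That derivative determines the equilibrium measure [11], [12], [13], whose total mass does not depend on $\Theta$.

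Several other ideas are borrowed. Maximizing Fisher information over measurements, and choosing a measurement after a short first stage, come from quantum estimation [14], [15]. The first step of the proof of Lemma 1 is a form of the inscribed ellipse method [16], [13]. Dai and Prymak [17] use a related square-root metric to construct polynomial meshes on convex bodies, with constants that depend on the dimension.

## II. Convex Families and Proper Codes

Let $\Theta\subset\mathbb R^K$ be compact and convex, with nonempty interior $\Theta^\circ$. Let $\mathcal A$ be the set of affine functions that are nonnegative on $\Theta$ and not identically zero. Its members are positive on $\Theta^\circ$. If $\Theta$ contains the Euclidean ball of radius $\rho$ about $\theta$, then every $a\in\mathcal A$ satisfies

$$\frac{|\nabla a|}{a(\theta)}\le\frac1\rho,\qquad \Big|\frac{a(\theta')}{a(\theta)}-1\Big|\le\frac{|\theta'-\theta|}\rho.\tag{3}$$

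A *convex family* consists of a nonempty set $\mathcal X$ and numbers $p_\theta(x)$ such that $\theta\mapsto p_\theta(x)$ belongs to $\mathcal A$ for each $x\in\mathcal X$. We do not require a measure on $\mathcal X$ unless we say so. Three examples are:

- a mixture family $p_\theta=\sum_{i=0}^K\theta_iq_i$, where $\theta_0=1-\sum_{i\ge1}\theta_i$;
- a market, where $p_\theta(x)$ is the return of portfolio $\theta$ and $\mathcal X$ is the set of possible price relatives;
- the *complete family* on $\Theta$, where $\mathcal X=\mathcal A$ and $p_\theta(a)=a(\theta)$.

Write $p_\theta(x^n)=\prod_tp_\theta(x_t)$, and let $\hat\theta$ be any maximizer over $\Theta$. A *proper code* chooses $\theta_t=\theta_t(x^{t-1})\in\Theta$ and assigns $q(x^n)=\prod_tp_{\theta_t}(x_t)$. The minimax regret of proper codes is

$$R_n=\inf_{q\ \mathrm{proper}}\ \sup_{x^n\in\mathcal X^n}\log\frac{p_{\hat\theta}(x^n)}{q(x^n)}.$$

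Every Bayes mixture over $\Theta$ is proper, with $\theta_t$ the posterior mean. A two-part code whose densities lie in the family is never shorter than the corresponding mixture. So $R_n$ is a lower bound for both kinds of code.

For $\theta\in\Theta^\circ$, the score is $y_\theta(x)=\nabla p_\theta(x)/p_\theta(x)$. The empirical Fisher information is $\hat J(\theta;x^n)=\frac1n\sum_ty_\theta(x_t)y_\theta(x_t)^T$.

Call a finitely supported measure $\nu$ on $\mathcal X$ *normalizing* if $\sum_x\nu(x)p_\theta(x)=1$ for all $\theta$. Define

$$J_\nu(\theta)=\sum_x\nu(x)\frac{\nabla p_\theta(x)\nabla p_\theta(x)^T}{p_\theta(x)},\qquad j(\theta)=\sup_\nu|J_\nu(\theta)|^{1/2},\qquad \mathcal I=\int_{\Theta^\circ}j(\theta)\,d\theta.$$

The supremum is over normalizing measures, and $j=0$ if there are none. For the complete family we write $\mathcal I(\Theta)$.

For fixed $\theta\in\Theta^\circ$, the map $\nu\mapsto P=\nu p_\theta$ identifies normalizing measures with finitely supported probabilities satisfying $E_Py_\theta=0$. Under this identification $J_\nu(\theta)=E_P\,y_\theta y_\theta^T$. Taking $P$ to be the empirical distribution gives

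$$|\hat J(\hat\theta;x^n)|^{1/2}\le j(\hat\theta)\qquad\text{if }\hat\theta\in\Theta^\circ.\tag{4}$$

Whether $J_\nu(\theta)$ is singular does not depend on $\theta$. By (3), the functions $\log|J_\nu|$ with $J_\nu$ nonsingular are equicontinuous on compact subsets of $\Theta^\circ$. Hence $j$ is finite and continuous, and it is either positive everywhere or zero everywhere.

## III. The Equilibrium Prior for Convex Families

### A. The Equilibrium Measure and the Fisher Norm

The extremal function $U_\Theta$ is the supremum of the plurisubharmonic functions $u$ on $\mathbb C^K$ with $u\le0$ on $\Theta$ and $u(z)\le\log(1+|z|)+O(1)$. We write $B^*=\{v:v\cdot h\le1\text{ for all }h\in B\}$ for the polar of a set $B$. The following known facts are all that we use from pluripotential theory.

**Theorem 1** (Bedford and Taylor; Baran; Burns, Levenberg, Ma'u and Révész).

(i) *With $dd^c=2i\partial\bar\partial$, the measure $W=(2\pi)^{-K}(dd^cU_\Theta)^K$ is a probability measure on $\Theta$* [18].

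(ii) *For $\theta\in\Theta^\circ$ and $h\in\mathbb R^K$, the limit $\delta(\theta,h)=\lim_{t\downarrow0}U_\Theta(\theta+ith)/t$ exists. On $\Theta^\circ$, the measure $W$ has density* [13]

$$\frac{K!}{(2\pi)^K}\operatorname{vol}\big(\{h:\delta(\theta,h)\le1\}^*\big).$$

(iii) *For the standard simplex $\Delta\subset\mathbb R^N$, we have $U_\Delta(z)=\operatorname{arccosh}\sum_{k=0}^N|z_k|$, where $z_0=1-\sum_{k\ge1}z_k$* [19], [18].

We call $W$ the *equilibrium prior*. On a simplex it is the Dirichlet$(\frac12)$ distribution.

A *partition of unity* is a finite list $(a_k)$ in $\mathcal A$ with $\sum_ka_k\equiv1$. Taking suprema over all partitions of unity, define

$$\|h\|_\theta^2=\sup\sum_k\frac{(\nabla a_k\cdot h)^2}{a_k(\theta)},\qquad d(\theta,\theta')^2=\sup\sum_k\Big(\sqrt{a_k(\theta)}-\sqrt{a_k(\theta')}\Big)^2.$$

The first is a norm for each $\theta\in\Theta^\circ$, and the second gives a metric on $\Theta$. Let $B_\theta$ be the unit ball of $\|\cdot\|_\theta$, and put

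$$w(\theta)=\frac{K!}{(2\pi)^K}\operatorname{vol}(B_\theta^*).$$

By (3), $w$ is positive and continuous on $\Theta^\circ$.

**Proposition 1.** *The density of $W$ on $\Theta^\circ$ is at least $w$, so that $\int w\le1$. Every convex family on $\Theta$ satisfies $j\le c_Kw$.*

### B. Regret Bounds for Every Sample Size

For $\theta\in\Theta$ and $r>0$, define

$$H(\theta,r)=\{\theta'\in\Theta:d(\theta,\theta')\le r\},\qquad N(\theta,r)=\tfrac12\theta+\tfrac12H(\theta,r).$$

The function $d(\theta,\cdot)^2$ is convex, lower semicontinuous, bounded by $2$, and zero at $\theta$. Hence $H(\theta,r)$ is a convex body, and

$$(1-t)\theta+tH(\theta,r)\subset H(\theta,\sqrt t\,r)\qquad(0<t\le1).\tag{5}$$

The next two lemmas show that $N(\hat\theta,r)$ has large prior mass and high likelihood. They hold at boundary points too.

**Lemma 1.** *For every $\theta_0\in\Theta$ and $0<r\le1$,*

$$\int_{N(\theta_0,r)}w(\theta)\,d\theta\ge(r/32)^K.$$

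**Lemma 2.** *For every string $x^n$, every $r>0$ and every $\theta\in N(\hat\theta,r)$,*

$$\log p_\theta(x^n)\ge\log p_{\hat\theta}(x^n)-\tfrac32nr^2.$$

Section V contains the proofs of the proposition and the lemmas.

**Theorem 2.** *For every convex family of dimension $K$, every $n$ and every $x^n$,*

$$\log\frac{p_{\hat\theta}(x^n)}{\int p_\theta(x^n)\,W(d\theta)}\le\frac K2\log\Big(1+\frac nK\Big)+5K.$$

*Proof.* Restrict the integral to $N(\hat\theta,r)$ with $r^2=K/(K+n)$. By Proposition 1 and the two lemmas, the regret is at most $K\log(32/r)+\frac32K$. Finally, $\log32+\frac32<5$. ∎

The same lemmas give a two-part code inside the family.

**Corollary 1.** *For every $n$ there is a set $\ddot\Theta_n\subset\Theta$ with*

$$\log\#\ddot\Theta_n\le\frac K2\log\Big(1+\frac nK\Big)+7K$$

*such that $\max_{\theta\in\ddot\Theta_n}\log p_\theta(x^n)\ge\log p_{\hat\theta}(x^n)-\frac32K$ for every $x^n$.*

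*Proof.* Keep $r^2=K/(K+n)$. Take a maximal set of points with mutual $d$-distances greater than $r/2$. The balls of radius $r/4$ about them are disjoint, so by Lemma 1 there are at most $(128/r)^K$ points. The balls of radius $r/2$ about them cover $\Theta$.

Let $H$ be one of the covering balls. The average of $\operatorname{vol}(H\cap(z-H))$ over $z\in2H$ is $2^{-K}\operatorname{vol}H$. So $H$ and $-H$ both contain translates of some origin-symmetric convex body $S$ with $\operatorname{vol}S\ge2^{-K}\operatorname{vol}H$.

A maximal packing by translates of $S/2$ with centers in $H$ lies in a translate of $\frac32H$, so it has at most $6^K$ members. The translates of $S$ with the same centers cover $H$. Thus $H$ is covered by at most $6^K$ sets of the form $z-H$, each of which meets $H$. Put the corresponding points $z/2\in H$ into $\ddot\Theta_n$.

If $\hat\theta\in H\cap(z-H)$, then $z/2\in N(\hat\theta,r)$, and Lemma 2 applies. The total number of points is at most $(768/r)^K$, and $\log768<7$. ∎

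Covers in which a net point dominates a fixed fraction of each density are studied in [20].

*Remark.* Suppose that the $p_\theta$ are probability densities and that the data are drawn from one of them. For $\alpha>1$ and $0<\lambda\le1-1/\alpha$, the Rényi risk of order $\lambda$ of an MDL estimator is at most $1/n$ times the redundancy of its two-part code with the first part multiplied by $\alpha$ [21], [4, Theorem 1]. The MDL estimator on $\ddot\Theta_n$ with equal code lengths therefore has risk at most

$$\frac\alpha n\Big(\frac K2\log\Big(1+\frac nK\Big)+7K\Big)+\frac{3K}{2n}\qquad\text{for every }n.$$

## IV. Exact Minimax Regret of Proper Codes

### A. Main Results

**Theorem 3.** *For every convex family of dimension $K$,*

$$\lim_{n\to\infty}\Big(\frac{2\pi}n\Big)^{K/2}e^{R_n}=\mathcal I.$$

*In particular, if $\mathcal I>0$, then*

$$R_n=\frac K2\log\frac n{2\pi}+\log\mathcal I+o(1).$$

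*In that case, for each $\varepsilon>0$, a Bayes mixture whose prior does not depend on $n$ has worst-case regret at most $R_n+\varepsilon$ for all large $n$.*

**Theorem 4.** *Every convex family of dimension $K$ satisfies $\mathcal I\le c_K$. Equality holds for the multinomial family, and it can hold only if $\Theta$ is a simplex.*

The inequality follows by integrating $j\le c_Kw$ in Proposition 1. The Appendix treats equality.

In online $\eta$-exp-concave optimization, a learner chooses $\theta_t\in\Theta$ and then sees a function $f_t:\Theta\to\mathbb R$ for which $e^{-\eta f_t}$ is concave. Its regret is $\sum_tf_t(\theta_t)-\inf_\theta\sum_tf_t(\theta)$. No bound on the gradients is imposed.

**Corollary 2.** *For every convex body $\Theta\subset\mathbb R^K$ and every $\eta>0$, the minimax regret of this problem is*

$$\frac1\eta\Big(\frac K2\log\frac n{2\pi}+\log\mathcal I(\Theta)+o(1)\Big),\qquad 0<\mathcal I(\Theta)\le c_K.$$

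*For every $n$ it is at most $\eta^{-1}\big(\frac K2\log(1+n/K)+5K\big)$.*

*Proof.* Run a Bayes mixture for the complete family. The priors used for Theorems 2 and 3 charge $\Theta^\circ$, so the posterior mean $\theta_t$ is interior. Hence there is $a_t\in\mathcal A$ with $a_t\ge e^{-\eta f_t}$ on $\Theta$ and equality at $\theta_t$. Give $a_t$ to the mixture as its next outcome. Since

$$\eta\big(f_t(\theta_t)-f_t(\theta)\big)\le\log\frac{a_t(\theta)}{a_t(\theta_t)},$$

both upper bounds follow.

For the lower bound, use the losses $-\eta^{-1}\log a$ with $a$ affine and strictly positive on $\Theta$. These outcomes have the same $j$ as the complete family. Indeed, replacing each member $a_k$ of a partition of unity by $(1-\varepsilon)a_k+\varepsilon a_k(\theta)$ multiplies the Fisher information at $\theta$ by $(1-\varepsilon)^2$. Finally, some partition of unity has gradients spanning $\mathbb R^K$, so $\mathcal I(\Theta)>0$. ∎

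### B. Proof of Theorem 3

We need Laplace approximation in the following form.

**Lemma 3.** *Let $\theta\in\Theta^\circ$, and let $g\ge0$ be integrable on $\Theta$ and continuous at $\theta$. Suppose that a sequence of strings satisfies $\frac1n\sum_ty_\theta(x_t)\to0$ and $\hat J(\theta;x^n)\to J$, with $J$ positive definite. Then*

$$\Big(\frac n{2\pi}\Big)^{K/2}\frac{\int p_{\theta'}(x^n)g(\theta')\,d\theta'}{p_{\hat\theta}(x^n)}\to\frac{g(\theta)}{|J|^{1/2}}.$$

*If the hypotheses hold in probability, so does the conclusion.*

*Part I (upper bound).* Let $\Theta_\rho$ be the set of points of $\Theta$ at Euclidean distance at least $\rho$ from its boundary. Fix $\varepsilon,\rho>0$, and put

$$g=j+\varepsilon+Mw\,\mathbf 1_{\Theta\setminus\Theta_{2\rho}},\qquad M=(2\pi)^{K/2}32^Ke^{3/2}.$$

By Proposition 1, $j$ and $w$ are integrable. So $\int g\to\mathcal I$ as $\varepsilon,\rho\to0$. We use the prior density $g/\int g$. It suffices to show that, uniformly in $x^n$,

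$$\int p_\theta(x^n)g(\theta)\,d\theta\ge(1-o(1))\Big(\frac{2\pi}n\Big)^{K/2}p_{\hat\theta}(x^n).\tag{6}$$

Suppose first that $\hat\theta\notin\Theta_\rho$. For distinct $\theta,\theta'\in\Theta$ there is an affine function $a:\Theta\to[0,1]$ with $|a(\theta)-a(\theta')|\ge|\theta-\theta'|/\operatorname{diam}\Theta$. The partition $(a,1-a)$ gives

$$|\theta-\theta'|\le2\operatorname{diam}(\Theta)\,d(\theta,\theta').$$

Hence $N(\hat\theta,n^{-1/2})$ is disjoint from $\Theta_{2\rho}$ for large $n$. Lemmas 1 and 2 with $r=n^{-1/2}$ now give (6), by the choice of $M$.

Suppose next that $\hat\theta\in\Theta_\rho$, and write $\hat J=\hat J(\hat\theta;x^n)$. The scores at $\hat\theta$ sum to zero and have length at most $1/\rho$. Therefore, uniformly for $|h|\le n^{-2/5}$,

$$\log\frac{p_{\hat\theta+h}(x^n)}{p_{\hat\theta}(x^n)}=-\frac n2h^T\hat Jh+O(n^{-1/5}).$$

For large $n$ we have $g(\hat\theta+h)\ge j(\hat\theta)+\varepsilon/2$ on this ball, by uniform continuity of $j$ on $\Theta_{\rho/2}$.

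Choose $\tau>0$ so that $|A+\tau I|^{1/2}\le|A|^{1/2}+\varepsilon/2$ for all positive semidefinite $A$ of norm at most $\rho^{-2}$. Replacing $\hat J$ by $\hat J+\tau I$ decreases the Gaussian integral and makes its tail outside the ball uniformly negligible. The left side of (6) is thus at least

$$(1-o(1))\Big(\frac{2\pi}n\Big)^{K/2}\frac{j(\hat\theta)+\varepsilon/2}{|\hat J|^{1/2}+\varepsilon/2}\,p_{\hat\theta}(x^n).$$

Now (4) gives (6).

*Part II (lower bound).* We may assume $\mathcal I>0$. The best normalizing measure depends on $\theta$, so we choose it after a short first stage.

Fix $\varepsilon>0$. By the equicontinuity noted in Section II, there are finitely many disjoint open cubes $Q_l\subset\Theta^\circ$ and normalizing measures $\nu_l$, with $J_{\nu_l}$ nonsingular, such that

$$\sum_l\int_{Q_l}|J_{\nu_l}(\theta)|^{1/2}d\theta\ge\mathcal I-\varepsilon.$$

The affine map $\theta\mapsto(\nu_1(x)p_\theta(x))_x$ is injective. Apply an affine left inverse to the empirical frequencies of the first $m=\lceil\sqrt n\rceil$ outcomes, and call the result $\tilde\theta$.

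Define a finitely supported measure $\nu^{(n)}$ on $\mathcal X^n$ as follows. Each of the first $m$ outcomes has weight $\nu_1$. Each later outcome has weight $\nu_l$ if $\tilde\theta\in Q_l$, and weight $\nu_1$ if $\tilde\theta$ lies in no cube.

Summing over $x_n,x_{n-1},\dots,x_1$ in turn shows that $\sum\nu^{(n)}(x^n)q(x^n)=1$ for every proper code $q$. In particular, $\nu^{(n)}p_\theta$ is a probability distribution. Denote its expectation by $E_\theta$. Then

$$e^{R_n}\ge\sum_{x^n}\nu^{(n)}(x^n)\,p_{\hat\theta}(x^n)=\int_\Theta E_\theta\Big[\frac{p_{\hat\theta}(X^n)}{\int_\Theta p_{\theta'}(X^n)\,d\theta'}\Big]d\theta.$$

For $\theta\in Q_l$, the estimate $\tilde\theta$ lies in $Q_l$ with probability tending to one. The scores at $\theta$ are bounded and $m/n\to0$. By the law of large numbers, the hypotheses of Lemma 3 hold in probability with $J=J_{\nu_l}(\theta)$. That lemma with $g=1$, together with Fatou's lemma, gives

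$$\liminf_{n\to\infty}\Big(\frac{2\pi}n\Big)^{K/2}e^{R_n}\ge\mathcal I-\varepsilon.\qquad∎$$

## V. Proofs of the Proposition and Lemmas

*Proof of Proposition 1.* Let $(a_0,\dots,a_N)$ be a partition of unity with $N\ge1$. The affine map $A=(a_1,\dots,a_N)$ sends $\Theta$ into the standard simplex $\Delta$. Extend $A$ to $\mathbb C^K$. The function $U_\Delta\circ A$ is plurisubharmonic, vanishes on $\Theta$, and is at most $\log(1+|z|)+O(1)$. By Theorem 1(iii),

$$U_\Theta(z)\ge\operatorname{arccosh}\sum_k|a_k(z)|.$$

At $z=\theta+ith$ we have

$$\sum_k|a_k(z)|=1+\frac{t^2}2\sum_k\frac{(\nabla a_k\cdot h)^2}{a_k(\theta)}+O(t^4).$$

Since $\operatorname{arccosh}(1+s^2/2)\sim s$ as $s\downarrow0$, it follows that $\delta(\theta,h)\ge\|h\|_\theta$. Polarity reverses inclusion, so Theorem 1(ii) gives the first claim.

If $\nu$ is normalizing, the functions $\theta\mapsto\nu(x)p_\theta(x)$, for $x$ in its support, form a partition of unity. Hence $h^TJ_\nu(\theta)h\le\|h\|_\theta^2$ for all $h$. Taking polars gives

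$$\operatorname{vol}(B_\theta^*)\ge\kappa_K|J_\nu(\theta)|^{1/2},$$

where $\kappa_K$ is the volume of the Euclidean unit ball. The duplication formula for $\Gamma$ gives $(2\pi)^K/(K!\,\kappa_K)=c_K$. Therefore $j\le c_Kw$. ∎

*Proof of Lemma 1.* We first show that, for $\theta\in\Theta^\circ$ and $0<r\le1$,

$$rB_\theta\subset\tfrac12\big(H(\theta,r)-H(\theta,r)\big).\tag{7}$$

Let $s=\|h\|_\theta^2\le r^2$. For $a\in\mathcal A$, define

$$G(a)=\sup\Big\{\sum_k\frac{(\nabla a_k\cdot h)^2}{a_k(\theta)}:\ a_k\in\mathcal A,\ \sum_ka_k=a\Big\},$$

where the sums are finite. By (3), $G$ is finite. It is positively homogeneous and superadditive, hence concave. The constant function $1$ is interior to the cone $\mathcal A$, so $G$ has a supergradient $\Lambda$ there. By homogeneity, $\Lambda(1)=G(1)=s$ and $\Lambda\ge G$ on $\mathcal A$. In particular,

$$(\nabla a\cdot h)^2\le a(\theta)\Lambda(a)\qquad(a\in\mathcal A).\tag{8}$$

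Consider the two linear functionals

$$a\mapsto\frac{a(\theta)\pm2\nabla a\cdot h+\Lambda(a)}{1+s}.$$

They send $1$ to $1$, so they are evaluations at points $\theta_\pm\in\mathbb R^K$. By (8) they are nonnegative on $\mathcal A$, so $\theta_\pm\in\Theta$. Again by (8),

$$\Big|\sqrt{(1+s)a(\theta_\pm)}-\sqrt{a(\theta)}\Big|\le\sqrt{\Lambda(a)}.$$

Square this and sum over a partition of unity. The result is

$$\sum_k\sqrt{a_k(\theta)a_k(\theta_\pm)}\ge(1+s)^{-1/2}\ge1-\frac s2.$$

Thus $d(\theta,\theta_\pm)^2\le s\le r^2$. Since $h=\frac{1+s}4(\theta_+-\theta_-)$ and $s\le1$, we obtain (7).

Now put $N=N(\theta_0,r)$ and $H'=H(\theta_0,2r)$. By (5),

$$\operatorname{vol}H'\le4^K\operatorname{vol}H(\theta_0,r)=8^K\operatorname{vol}N.$$

For $\theta\in N\cap\Theta^\circ$, the triangle inequality gives $H(\theta,r)\subset H'$. The Rogers–Shephard inequality [22] gives $\operatorname{vol}(H'-H')\le4^K\operatorname{vol}H'$. So (7) yields

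$$r^K\operatorname{vol}B_\theta\le16^K\operatorname{vol}N.$$

Kuperberg's form of the Bourgain–Milman inequality [23] states that $\operatorname{vol}B\cdot\operatorname{vol}B^*\ge\pi^K/K!$ for every origin-symmetric convex body $B\subset\mathbb R^K$. Therefore

$$w(\theta)\ge\frac{2^{-K}}{\operatorname{vol}B_\theta}\ge\frac{(r/32)^K}{\operatorname{vol}N}.$$

Integrating over $N$ completes the proof. ∎

*Proof of Lemma 2.* The likelihood is positive on $\Theta^\circ$, so each $p_{\hat\theta}(x_t)$ is positive. Put

$$a_t(\theta)=\frac{p_\theta(x_t)}{n\,p_{\hat\theta}(x_t)}\quad(1\le t\le n),\qquad a_0=1-\sum_{t=1}^na_t.$$

The derivative of the log likelihood at $\hat\theta$ toward any point of $\Theta$ is nonpositive. This says that $a_0\ge0$ on $\Theta$. Also $a_0(\hat\theta)=0$. So these functions form a partition of unity, with $a_0$ omitted if it vanishes identically.

Let $\theta\in N(\hat\theta,r)$ and $u_t=na_t(\theta)$. Then $u_t\ge\frac12$, and $d(\theta,\hat\theta)^2\le r^2/2$ by (5). For $u\ge\frac12$ and $v=\sqrt u$,

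$$u-1-\log u=(v-1)^2+2(v-1-\log v)\le3(v-1)^2.$$

Hence

$$-\sum_t\log u_t\le na_0(\theta)+3\sum_t(\sqrt{u_t}-1)^2\le3n\,d(\theta,\hat\theta)^2\le\tfrac32nr^2.\qquad∎$$

*Proof of Lemma 3.* The functions $\ell_n(\theta')=n^{-1}\log p_{\theta'}(x^n)$ are concave. By (3), their third derivatives are uniformly bounded near $\theta$. So there are a closed ball $D\subset\Theta^\circ$ about $\theta$ and a constant $c>0$ such that $g$ is bounded on $D$ and $\nabla^2\ell_n\le-cI$ on $D$ for large $n$.

Since $\nabla\ell_n(\theta)\to0$, the maximizer over $D$ tends to $\theta$. By concavity it equals $\hat\theta$ for large $n$. On the boundary of $D$, and hence outside $D$, we have $\ell_n\le\ell_n(\hat\theta)-c'$ for a constant $c'>0$. The integral outside $D$ is therefore exponentially small relative to $p_{\hat\theta}(x^n)$.

On $D$, substitute $\theta'=\hat\theta+h/\sqrt n$. The normalized integrand tends to $g(\theta)e^{-h^TJh/2}$ and is dominated by a multiple of $e^{-c|h|^2/2}$. Dominated convergence gives the claim. The version in probability follows by passing to subsequences. ∎

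## VI. Application to Mixture Families

### A. The Gain from Leaving the Family

Assume now that the $p_\theta$ are probability densities with respect to a $\sigma$-finite measure $\mu$, and that distinct parameters give distinct distributions. The Fisher information $J(\theta)=E_\theta\,y_\theta y_\theta^T$ is then finite, continuous and positive definite on $\Theta^\circ$. The minimax regret over all codes is $\log S_n$, where $S_n=\int p_{\hat\theta}(x^n)\,d\mu^n$ [1].

The fiber bundle of [4] tilts $p_\theta$ along the matrix

$$V(\theta;x)=J(\theta)^{-1/2}\hat J(\theta;x)J(\theta)^{-1/2}-I.$$

Its trace alone decides whether leaving the family lowers the minimax regret.

**Theorem 5.** *For every identifiable convex family of probability densities, $\log S_n$ is given by (1), and*

$$0<\int_\Theta|J(\theta)|^{1/2}d\theta\le\mathcal I\le c_K.$$

*Consequently,*

$$\lim_{n\to\infty}(R_n-\log S_n)=\log\frac{\int_\Theta j(\theta)\,d\theta}{\int_\Theta|J(\theta)|^{1/2}d\theta}.\tag{9}$$

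*The limit is zero if and only if, for each $\theta\in\Theta^\circ$, there is $b\in\mathbb R^K$ with*

$$\operatorname{tr}V(\theta;x)\le b\cdot y_\theta(x)\qquad\text{for all }x\in\mathcal X.\tag{10}$$

*Proof.* By Fubini's theorem,

$$S_n=\int w(\theta)\,E_\theta\Big[\frac{p_{\hat\theta}(X^n)}{\int p_{\theta'}(X^n)w(\theta')\,d\theta'}\Big]d\theta.$$

By Lemmas 1 and 2, the ratio in brackets is at most $32^Ke^{3/2}n^{K/2}$. After multiplication by $(2\pi/n)^{K/2}$, it tends in probability to $|J(\theta)|^{1/2}/w(\theta)$ by Lemma 3. Dominated convergence gives (1).

Fix $\theta\in\Theta^\circ$. The mean of the bounded vector $(y_\theta,y_\theta y_\theta^T)$ lies in the convex hull of its range. So $J(\theta)$ belongs to the convex set of matrices $J_\nu(\theta)$, and $|J(\theta)|^{1/2}\le j(\theta)$. Theorems 3 and 4 now give the inequalities and (9).

By continuity, the limit in (9) is zero exactly when $J(\theta)$ maximizes the determinant over this convex set for every $\theta$. We argue as in the Kiefer–Wolfowitz theorem [24]. Since $\log|\cdot|$ is concave, $J(\theta)$ is a maximizer if and only if $\operatorname{tr}(J(\theta)^{-1}J_\nu(\theta))\le K$ for all normalizing $\nu$. This is the condition $\Psi(0)\le0$, where

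$$\Psi(z)=\sup\{E_P\operatorname{tr}V(\theta;X):\ P\text{ finitely supported},\ E_Py_\theta=z\}.$$

Condition (10) implies $\Psi(0)\le0$. Conversely, $\Psi$ is finite and concave on the convex hull of the scores. The origin is interior to that hull, because the score has mean zero and $J(\theta)$ is positive definite. If $\Psi(0)\le0$, a supergradient $b$ at the origin gives (10). ∎

Both sides of (10) have mean zero, so (10) forces equality almost everywhere. For $K=1$ this is a quadratic equation for the score. The gain (9) is therefore positive for every two-component mixture family whose likelihood ratio is not almost everywhere two-valued.

### B. Examples

*Two components.* Let $p_\theta=(1-\theta)q_0+\theta q_1$ with $\theta\in[0,1]$. Suppose that the infimum and supremum of $q_1/q_0$ are $1/M$ and $M$, where $M>1$. The largest variance of a centered variable with values in $[-u,v]$ is $uv$. Hence

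$$j(\theta)^2=\frac{(M-1)^2}{(1+(M-1)\theta)(M-(M-1)\theta)},\qquad\mathcal I=2\arcsin\frac{M-1}{M+1}.$$

This also gives the minimax regret, up to $o(1)$, for two assets whose ratio of price relatives ranges over $[1/M,M]$.

For $q_0=N(0,1)$ and $q_1=N(t,1)$ with $t\ne0$, the ratio takes all positive values, so $\mathcal I=\pi$. Convexity of $1/p$ gives $J(\theta)\le e^{t^2}-1$. The gain (9) is thus at least $\log\big(\pi/\sqrt{e^{t^2}-1}\big)$, which is unbounded as $t\to0$.

*The Euclidean ball.* On the unit ball, a partition of unity has the form $a_k=\nu_k(1+u_k\cdot\theta)$, with $|u_k|\le1$, $\sum_k\nu_k=1$ and $\sum_k\nu_ku_k=0$. As in the Gill–Massar inequality [15],

$$\operatorname{tr}\big((I-\theta\theta^T)J_\nu(\theta)\big)=\sum_k\nu_k\frac{|u_k|^2-(u_k\cdot\theta)^2}{1+u_k\cdot\theta}\le1.$$

The arithmetic–geometric mean inequality gives $|J_\nu(\theta)|\le K^{-K}/(1-|\theta|^2)$. Equality holds for equal weights on $\pm e_1,\dots,\pm e_K$, where $(e_i)$ is an orthonormal basis with $e_1$ parallel to $\theta$. Integration gives $\mathcal I(\Theta)=K^{-K/2}c_K$.

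For $K=3$ this is online learning of a qubit state under logarithmic loss. Its minimax regret is $\frac32\log\frac n{6\pi}+2\log\pi+o(1)$.

## VII. Concluding Remarks

For every convex family with $\mathcal I>0$, we have found the minimax regret of proper codes through the constant term, and shown that the multinomial constant is the largest possible. The equilibrium prior attains the coefficient $K/2$ on every convex body, with an explicit bound at every sample size.

The $o(1)$ terms are for a fixed family, and we make no claim about efficient computation. Families that are not convex are not covered. It remains open whether $R_n$ is at most the multinomial minimax regret for each finite $n$.

## Appendix: Equality in Theorem 4

For the multinomial family, counting measure is the only normalizing measure. So $\mathcal I$ is the Dirichlet integral $c_K$.

Conversely, suppose that $\mathcal I=c_K$. Passing to the complete family cannot decrease $j$, so we may assume that the family is complete. By Proposition 1, $j(\theta)=c_Kw(\theta)$ at some $\theta\in\Theta^\circ$.

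The scores at $\theta$ form the compact set $Y=(\theta-\Theta)^*$. By compactness and Carathéodory's theorem, $j(\theta)$ is attained by a finitely supported probability $P$ on $Y$ with mean zero. Equality of volumes in the proof of Proposition 1 then gives

$$\|h\|_\theta^2=E_P(y\cdot h)^2\qquad\text{for all }h.$$

The construction of $\Lambda$ in (8) applies to every $h$. Evaluate $\Lambda$ on the functions $\theta'\mapsto1+y\cdot(\theta'-\theta)$. This gives an affine function $L_h(y)$ with $L_h(y)\ge(y\cdot h)^2$ on $Y$ and $L_h(0)=\|h\|_\theta^2$. Taking expectations under $P$ shows that $L_h(y)=(y\cdot h)^2$ on the support of $P$.

On this finite support, every quadratic polynomial therefore agrees with an affine function. By induction the same holds for every polynomial, and hence for every function. So the support is affinely independent. Since $E_P\,yy^T$ is nonsingular, it consists of $K+1$ points $y_0,\dots,y_K$.

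Let $b_0,\dots,b_K$ be the barycentric coordinates with respect to these points. The function $b_k^2$ differs from $(y\cdot\nabla b_k)^2$ by an affine function. So $b_k^2$ has an affine majorant on $Y$ that agrees with it at each $y_i$, and this majorant must be $b_k$. Thus $b_k\ge b_k^2\ge0$ on $Y$ for every $k$. It follows that $Y$ is the simplex with vertices $y_0,\dots,y_K$, and its polar $\theta-\Theta$ is a simplex as well. ∎
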